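# Agency Transfer with Finitely Many Baseline Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A working baseline controller can protect a reinforcement learning (RL) agent during training, but the usual goal-reaching guarantees are lost once the baseline is removed. This paper shows that the guarantee itself can be transferred. The baseline's expected cost of reaching the goal is assumed to satisfy a known bound, and the critic class is assumed to contain an unknown Lyapunov certificate for that bound. A model-free arbitration rule is constructed whose expected number of baseline calls, summed over an infinite run, is bounded in terms of the critic class and a cost tolerance $\eta$ alone. Every episode reaches the goal, and every window of episodes has nearly the certified cost, up to a logarithmic term. After the last call, the learning policy is stationary and reaches the goal with probability one, at no more than $1+\eta$ times the certified cost. For continuous systems and a suitable training schedule, this holds from every initial state. For norm-bounded linear critics, the number of calls is optimal up to a constant factor. For convex symmetric critic classes, such a transfer is possible if and only if the class is online learnable.

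**Keywords:** Reinforcement learning · Policy arbitration · Lyapunov certificates · Online learning

## 1 Introduction

RL can produce excellent controllers, but an untrained agent may take exponentially long to complete its task even once. Many applications already have a controller that completes the task. It is natural to let this baseline act early in training and to withdraw it as the agent improves.

Bolychev, Malaniya, Ibrahim and Osinenko [1] call this process agency transfer. Their experiments show high goal-reaching rates both during training and after the baseline is withdrawn. Their analysis, like that in [2, 3], shows that the *learning policy* acts only finitely often in an episode, so that the baseline eventually finishes the task. For the standalone policy, they bound the loss in goal-reaching probability by an assumed distance between assisted and unassisted trajectories. Training is not shown to make that distance small. A method with reliable training and a reliable, high-reward standalone policy is also listed as a research direction in [2].

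The present paper determines when the goal-reaching property can provably be passed to a standalone policy, and how much use of the baseline this requires.

### 1.1 High-level overview of the proposed method

The method reverses the argument of [1]: it is the *baseline* that acts only finitely often, over the whole run. Actions are drawn from the mixture

$$
A_t\sim \frac{\omega_t}{1+\omega_t}\,\pi^{\mathrm b}(\bullet\mid S_t)+\frac{1}{1+\omega_t}\,\pi_{Q}(\bullet\mid S_t),
$$

where $\pi^{\mathrm b}$ is the baseline and $\pi_Q$ is nearly greedy for the current critic $Q$. The odds $\omega_t$ grow multiplicatively with each cost incurred. They shrink when a new episode contributes its cost budget. The critic changes only when the baseline is called.

Four results are proved.

- **Training (Theorem 1).** The expected total number of calls is at most a constant $M$. For linear critics with weight norm $B$ and feature diameter $\Phi$, one has $M=1+8B^2\Phi^2/\eta^2$. Initial states may be chosen adversarially, and the state space may be unbounded.
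- **Standalone operation (Theorem 2).** The final policy reaches the goal almost surely, within a factor $1+\eta$ of the budget. Under an invariance certificate, it also stays there.
- **Optimality (Theorem 3).** An algorithm that uses a sufficiently small fraction of $B^2\Phi^2/\eta^2$ calls can be kept below this performance for exponentially long.
- **Characterization (Theorem 4).** If a convex symmetric class is not online learnable, then some environments require, for arbitrarily many episodes, a number of calls per episode proportional to the baseline's episode length.

### 1.2 Related work

Several empirical methods adjust the baseline's share according to observed performance [4, 5, 6]. The closest is EARN [4], which raises the learner's authority after a success and lowers it after a failure. It provides no guarantee for the resulting policy.

#### 1.2.1 Comparison to Interactive Imitation Learning

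Mixing an expert with a learner, and reducing imitation to online learning, follow DAgger [7]. Competing with a demonstrator under every reward in a class is due to Syed and Schapire [8], with an online version in [9]. Viano et al. [10] showed that realizability of the expert's action-value function suffices for interactive imitation. Their method is finite-horizon, does not observe costs, and returns a time-dependent policy with an additive error.

Delphi [11] needs only $O(d\log(B/\varepsilon))$ calls for error $\varepsilon$. It requires a deterministic expert, a linear value function in dimension $d$, and the ability to undo the last transition. Selective sampling [12] controls calls through margin conditions and the eluder dimension, which can be exponentially larger than the logarithm of the class size. Walsh et al. [13] bound the number of demonstrations for mistake-bound learnable models, with a teacher who decides when to intervene.

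Here the agent decides when to ask, using observed costs and a known budget. This information allows a fixed call bound to cover an infinite run and to yield failure probability exactly zero. No earlier model-free result of this kind appears to be known.

Several ingredients are borrowed. The critic updates are the preference perceptron [17] and multiplicative weights [8, 9], applied to randomly requested labels as in [18]. The odds resemble the change-detection statistics of [19, 20]. The use of a known target to obtain bounded regret appears in [21]. Theorem 4 uses the learnability theorem of [22] and adapts the passage from trees to thresholds in [23, 24].

#### 1.2.2 Verified Synthesis and Irreversible Dynamics Are Different Problem Settings

Ravanbakhsh and Sankaranarayanan [15] obtain a control Lyapunov function from finitely many demonstrator queries, using a model and a verifier. Koochakzadeh and Makin [16] bound deployment risk from offline data under a coverage assumption. Plaut et al. [14] treat irreversible dynamics with a sublinear number of queries under local generalization. The present paper assumes instead that the baseline can finish the task from every state.

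#### 1.2.3 Comparative Summary

| Method | Additional resource | Use of the baseline | Standalone guarantee |
|---|---|---|---|
| Scheduled transfer [1] | None | Until a prescribed time | Conditional on a trajectory distance |
| Value-based imitation [10] | None | Depends on horizon and error | Additive error |
| Delphi [11] | Rewards, undoing a transition | $O(d\log(B/\varepsilon))$ calls | Additive error |
| Verified synthesis [15] | Model and verifier | Finitely many calls | Verified certificate |
| Proposed method | Costs and a known budget | At most $M$ expected calls in an infinite run | Almost sure goal reaching, with a cost bound |

## 2 Problem Statement and Notation

### 2.1 Markov Decision Process

The state space $\mathbb S$ and action space $\mathbb A$ are Polish spaces. The transition kernel $p(\bullet\mid s,a)$ is unknown, and the goal set $\mathbb G\subseteq\mathbb S$ is closed. A transition from $s\notin\mathbb G$ incurs an observed finite cost $c(s,a,s')\ge1$. The choice $c\equiv1$ measures reaching time.

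For a stationary policy $\pi$, let $J^\pi(s)$ be the expected cost accumulated before entering $\mathbb G$, and put $J^\pi(\mu)=\int J^\pi\,d\mu$. If this quantity is finite, the goal is reached almost surely.

The baseline $\pi^{\mathrm b}$ is an arbitrary stationary policy. A *call* at $s$ returns a fresh sample from $\pi^{\mathrm b}(\bullet\mid s)$. All functions and decision rules are assumed measurable.

### 2.2 Certificates of the Goal-Reaching Property

A critic is a function $q(s,a)$ that is bounded in $a$ for each $s$. Larger values indicate better actions. Its gap relative to the baseline is

$$
g_q(s,a)=\int q(s,b)\,\pi^{\mathrm b}(db\mid s)-q(s,a).
$$

**Definition 1 (Certificate).** Let $V:\mathbb S\to[0,\infty)$ vanish on $\mathbb G$. The pair $(V,q)$ is a *certificate* if

$$
\mathbb E\big[c(s,a,S')+V(S')\mid s,a\big]-V(s)\le g_q(s,a)
\qquad(s\notin\mathbb G,\ a\in\mathbb A).\tag{1}
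$$

It *certifies holding* if, in addition,

$$
s\in\mathbb G\ \text{ and }\ p(\mathbb S\setminus\mathbb G\mid s,a)>0
\quad\Longrightarrow\quad g_q(s,a)\ge1.\tag{2}
$$

Averaging (1) over the baseline's action shows that $V$ is a Foster–Lyapunov function for the baseline, so $J^{\pi^{\mathrm b}}\le V$. Conversely, any such function gives a certificate through $q(s,a)=-\mathbb E[c+V(S')\mid s,a]$ for $s\notin\mathbb G$, provided this is bounded in $a$. In particular, the baseline's own action-value function qualifies, with $V=J^{\pi^{\mathrm b}}$. Condition (2) expresses invariance of $\mathbb G$ with a margin. It is needed only for claims about staying in $\mathbb G$.

Only $q$ will be required to lie in a known class. No class is prescribed for $V$, the baseline or the dynamics.

**Remark 1 (Approximate critics).** Suppose $\|\tilde q-q\|_\infty\le\xi<1/2$. Then $(V,\tilde q)/(1-2\xi)$ is again a certificate, because $g_q\le g_{\tilde q}+2\xi$ and $c\ge1$. The same rescaling preserves (2).

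## 3 Approach

Fix $\eta\in(0,1]$ and put $\rho=1+\eta$ and $\nu=\eta/8$.

### 3.1 Learning Policy

Each call produces an example $(s_i,a_i,b_i)$, consisting of a state, the learning policy's action and the baseline's action.

**Definition 2 (Critic learner).** A critic learner for a class $\mathcal F$, with constant $R\ge0$, computes a critic $Q_i$ from the first $i-1$ examples. For every sequence of examples, every $n$ and every $q\in\mathcal F$, it must satisfy

$$
\sum_{i\le n}\big[q(s_i,b_i)-q(s_i,a_i)\big]
\le\sum_{i\le n}\big[Q_i(s_i,b_i)-Q_i(s_i,a_i)\big]+R+\nu n.\tag{3}
$$

The associated call bound is $M=1+4R/\eta$.

**Proposition 1.** Critic learners exist in the following cases.

1. If $\mathcal F=\{\langle\theta,\phi\rangle:\|\theta\|\le B\}$ in a Hilbert space and $\|\phi(s,a)-\phi(s,a')\|\le\Phi$, then $M=1+8B^2\Phi^2/\eta^2$.
2. If $\mathcal F$ is finite and $|q(s,a)-q(s,a')|\le\Delta$ for all $q\in\mathcal F$, then $M=1+16\Delta^2\log|\mathcal F|/\eta^2$.

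*Proof.* See Appendix A.1.

By Remark 1, the second case extends to any class with finite uniform covers, such as bounded neural networks that are uniformly Lipschitz in their weights. Its implementation need not be computationally efficient.

The learning policy $\pi_Q$ is any stationary policy, determined by $Q$, that uses only actions with $Q(s,a)\ge\sup_bQ(s,b)-\nu$. For finite $\mathbb A$, one choice is

$$
\pi_Q(a\mid s)\propto\Big(Q(s,a)-\max_bQ(s,b)+\nu\Big)_+ .\tag{4}
$$

### 3.2 Budgets

Episode $k$ has an initial distribution $\mu_k$, a finite budget $v_k$ and a holding length $h_k\in\{0,1,2,\dots\}$. These may depend on the entire past. The algorithm also uses a known finite envelope $\kappa\ge V$.

For a fixed initial distribution and $V=J^{\pi^{\mathrm b}}$, the budget can be any upper bound on the baseline's mean cost. For an arbitrary initial state $s$, one may take $v_k=\kappa(s)$.

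### 3.3 Arbitration Module

The odds are $\omega=\sum_L\omega^L$, with one component for each scale $L\in\{2,4,8,\dots\}$. Initially all components are zero.

**Algorithm 1 (Episode $k$).**

1. For every $L$, set
$$
\omega^L\leftarrow\frac{L\omega^L+\nu/\big(Lk(k+1)\big)}{L+\rho v_k}.\tag{5}
$$
Draw $S\sim\mu_k$.
2. *Reaching phase.* While $S\notin\mathbb G$:
   - Draw a candidate action $A\sim\pi_Q(\bullet\mid S)$.
   - With probability $\omega/(1+\omega)$, call the baseline, execute its action $A^{\mathrm b}$, and give $(S,A,A^{\mathrm b})$ to the critic learner. Otherwise execute $A$.
   - Observe the next state $S'$ and cost $c$. Set $S\leftarrow S'$ and, for every $L$,
$$
\omega^L\leftarrow\omega^L\Big(1+\frac{c}{L+\rho\kappa(S')}\Big).\tag{6}
$$
3. *Holding phase.* Follow $\pi_Q$ for up to $h_k$ steps. If an action $A$ at a state $S$ leads outside $\mathbb G$, call the baseline at $S$, give $(S,A,A^{\mathrm b})$ to the critic learner, and end the episode.

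Since $\sum_L1/L=1$, the sum $\sum_LL\omega^L$ stays finite after any finite number of updates.

**Intuition.** Persistent overspending means that the learning policy takes actions with a positive gap under the unknown certificate. A randomly timed call is then informative, and (3) limits how often this can happen. Once the learning policy meets the budget, the odds decay.

### 3.4 Backbone RL Algorithm

Any RL algorithm may control the system for finitely many steps before an episode. The state $s$ that it reaches becomes the initial state, with budget $\kappa(s)$. Theorem 1 permits adaptive initial states, so it imposes no condition on this backbone.

## 4 Theoretical Analysis

### 4.1 Goal-Reaching Analysis

Let $N$ be the total number of calls in the infinite run. Let $C_k$ be the cost of the $k$th reaching phase.

**Theorem 1 (Finite agency transfer).** Assume that:

- **(A1)** There is a certificate $(V,q)$ with $q\in\mathcal F$. If holding phases are used, it certifies holding.
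- **(A2)** $V\le\kappa$, and $\int V\,d\mu_k\le v_k$ for every $k$.
- **(A3)** The critic learner satisfies (3) for $\mathcal F$.

Then Algorithm 1 has the following properties.

- **(C1)** *(Bounded use of the baseline)* $\mathbb E[N]\le M$.
- **(C2)** *(Goal reaching)* Almost surely, every episode reaches $\mathbb G$, and at most $N$ episodes leave it afterwards.
- **(C3)** *(Cost throughout training)* For $\delta\in(0,1]$, with probability at least $1-\delta$, simultaneously for all $1\le j\le k$,
$$
\sum_{i=j}^kC_i\le(1+\eta)^2\sum_{i=j}^kv_i+\frac{12H}{\eta}\log\frac{48MHj^2}{\eta\delta}.\tag{7}
$$
Here $H\ge1$ is any upper bound on the values of $c$ and $\kappa(S')$ observed in those reaching phases.

**Interpretation.** The bound $M$ does not depend on the number of episodes, their lengths or the envelope. It depends on the size of the critic class, measured against the cost of one step. Learning complexity enters (7) only through $\log M$. Taking $j=k$ gives a bound for each individual episode, including the first.

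**Proof idea.** The learning policy acts with probability $1/(1+\omega)$. Weighting the Lyapunov inequality by $\omega$ changes this factor into $\omega/(1+\omega)$, which is the probability of a call. The weighted Lyapunov increase caused by the learning policy is therefore bounded by the expected gap recorded in the examples. Inequality (3) controls that gap, and the updates (5) and (6) allow the weighted inequalities to telescope.

*Proof.* See Appendix A.2.

### 4.2 Goal-Reaching Transfer to the Standalone Policy

Let $\pi_k$ be the learning policy at the start of episode $k$. Since $N<\infty$ almost surely, $\pi_k$ eventually equals a stationary policy $\pi_\infty$.

**Definition 3 (Rehearsal).** A pair $(\mu,v)$ is *rehearsed* if there is a deterministic infinite set of indices $j$ such that episodes $j,\dots,j+\lceil\sqrt j\rceil$ use that distribution and budget. For claims about holding, these episodes must also have $h_k\ge j$.

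A fixed initial distribution with a fixed budget is rehearsed. Countably many pairs can be rehearsed using a vanishing fraction of the episodes.

**Theorem 2 (Standalone policy).** Under (A1)–(A3), the following claims hold.

- **(C1)** *(Exact transfer)* If $(\mu,v)$ is rehearsed, then almost surely
$$
J^{\pi_\infty}(\mu)\le(1+\eta)v.
$$
In particular, $\pi_\infty$ reaches $\mathbb G$ from $\mu$ with probability one. With holding, it then stays in $\mathbb G$ forever with probability one.
- **(C2)** *(Every initial state)* Suppose that $\mathbb A$ is finite, $p(\bullet\mid s,a)$ is weakly continuous in $s$, and (4) is used. Suppose that $c$ and all critics $Q_i$ are continuous, and that $\kappa$ is continuous outside $\mathbb G$. Rehearse each state $s$ in countable dense subsets of $\mathbb G$ and $\mathbb S\setminus\mathbb G$, with budget $\kappa(s)$. Then almost surely
$$
J^{\pi_\infty}(s)\le(1+\eta)\kappa(s)\qquad\text{for all }s\in\mathbb S.
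$$
With holding, $\mathbb G$ is also invariant under $\pi_\infty$.
- **(C3)** *(Finite training time)* Suppose that all episodes use the same $(\mu,v,h)$ and that $c,\kappa\le H$. Choose $k$ uniformly from $\{1,\dots,K\}$ and run $\pi_k$ alone from $\mu$. With probability at least $1-(M+1)/K$, over training and deployment, it reaches $\mathbb G$ at cost at most
$$
(1+\eta)^2v+\frac{12H}{\eta}\log\frac{48MHK^3}{\eta}
$$
and stays there for $h$ steps.

**Interpretation.** With holding, (C2) is the goal-reaching property of [1] with $\varepsilon=0$, now possessed by the learned policy. The algorithm does not know when its last call has occurred. Claim (C3) applies when training must stop at a prescribed time.

**Proof idea.** A fixed policy whose mean cost exceeds $(1+\eta)v$ would make one component of the odds unbounded during rehearsals. The proof of Theorem 1 excludes this. Lower semicontinuity extends the conclusion from a dense set to all states.

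*Proof.* See Appendix A.3.

**Remark 2 (Policy enhancement).** In the setting of (C2) with holding, deploy any backbone policy for $T$ steps and $\pi_\infty$ afterwards. This controller uses no baseline, and it reaches and stays in $\mathbb G$ almost surely from every state. If $|r|\le r_{\max}$, its $\gamma$-discounted return is within $2r_{\max}\gamma^T/(1-\gamma)$ of the backbone's return. Any improvement found by the backbone can therefore be retained. The theorems do not guarantee that the backbone finds one.

### 4.3 Optimality of the Number of Calls

In both lower bounds below, the algorithm may be randomized and may call the baseline at any state, visited or not. There are no holding phases.

**Theorem 3 (Lower bound).** Let $d\in\mathbb N$ and $0<\eta\le1/4$. There is a family of two-action environments with $c\equiv1$ and a fixed initial state, in which the baseline reaches the goal in $d$ steps. Each has a linear certificate satisfying (A1) and (A2) with

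$$
B=16\eta\sqrt d,\qquad\Phi=1,\qquad v_k=d,\qquad\kappa\equiv4d.
$$

For every algorithm and every $m\in\mathbb N$, some environment in the family satisfies

$$
\mathbb P\big[\text{the first }md\text{ steps use at most }d/12\text{ calls and complete at least }(1-3\eta)m\text{ episodes}\big]
\le me^{-d/15}+e^{-2\eta^2m}.
$$

For $\eta=1/4$, the bound $me^{-d/15}$ holds even for completing one episode.

**Interpretation.** On this family, Algorithm 1 makes at most $1+2048d$ expected calls. By (7), it completes $(1-3\eta)m$ episodes with probability $1-\delta$ once $m$ exceeds a constant multiple of $\eta^{-2}\log(d/(\eta\delta))$. With $d/12$ calls, the same performance is unattainable for exponentially long. The order $B^2\Phi^2/\eta^2$ is thus optimal.

**Proof idea.** Good performance requires guessing three quarters of a hidden $d$-bit string. Each call reveals one bit, and unsuccessful attempts reveal almost nothing.

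*Proof.* See Appendix A.4.

### 4.4 Critic Classes That Permit Agency Transfer

Let $\mathbb X$ be countable and $\mathbb A$ finite. Let $\mathcal F\subseteq[-1,1]^{\mathbb X\times\mathbb A}$ be nonempty, convex and symmetric under $q\mapsto-q$. An environment supplies a known observation map $\mathbb S\to\mathbb X$, through which critics are evaluated.

**Definition 4 (Online learnability).** A class of real functions *$\zeta$-shatters a tree of depth $D$* if the strings $u\in\{\pm1\}^t$, $0\le t<D$, can be labelled by points $x_u$ and levels $\tau_u$ as follows. For every $\sigma\in\{\pm1\}^D$, some function $f$ in the class satisfies

$$
\sigma_{t+1}\big(f(x_u)-\tau_u\big)\ge\zeta
\qquad\text{for all }u=(\sigma_1,\dots,\sigma_t),\ t<D.
$$

The class $\mathcal F$ is *online learnable* if these depths are bounded for every $\zeta>0$ and every difference class $\{q(\cdot,a)-q(\cdot,a'):q\in\mathcal F\}$. This is finiteness of the sequential fat-shattering dimensions [22].

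**Theorem 4 (Dichotomy).**

- **(C1)** If $\mathcal F$ is online learnable, then $\Lambda\mathcal F$ has a critic learner for every $\Lambda>0$ and $\eta\in(0,1]$. Theorem 1 therefore holds with one finite $M$ for all environments certified by $\Lambda\mathcal F$.
- **(C2)** Otherwise, there is $\Lambda>0$ with the following property. For all $d,m\in\mathbb N$ and every algorithm, there are an environment with $c\equiv1$ and a rule for choosing initial states such that:
  - the baseline completes every episode in $d$ steps;
  - there is a certificate $(V,q)$ with $q\in\Lambda\mathcal F$ and $V\le8d$, and the algorithm is told $V$;
  - with probability at least $1-e^{-m}$, completing $m$ episodes takes more than $md/12$ calls or more than $md\,e^{d/15-2}$ steps.

**Interpretation.** In case (C2), fix a large $d$ and let $m$ grow. No algorithm can then achieve the conclusions of Theorem 1 with any finite $M$. The absolutely convex hull of threshold functions on the rationals is an example, although it is learnable from independent samples. Claim (C2) also shows that knowing a state-only Lyapunov function is insufficient.

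**Proof idea.** A deep shattered tree contains a long threshold pattern. Convexity and symmetry allow this pattern to be centered, so that the preferred action reverses at the threshold. Binary search then produces an arbitrarily long sequence of unpredictable preferred actions, all consistent with one certificate.

*Proof.* See Appendix A.5.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

For the linear class, put $x_i=\phi(s_i,b_i)-\phi(s_i,a_i)$. Define $\theta_1=0$, $\theta_{i+1}=\theta_i+\beta x_i$ and $Q_i=\langle\theta_i,\phi\rangle$. Expanding $\|\theta_{i+1}-\theta\|^2$ and summing gives

$$
\sum_{i\le n}\langle\theta-\theta_i,x_i\rangle\le\frac{B^2}{2\beta}+\frac{\beta\Phi^2n}{2}.
$$

The choice $\beta=2\nu/\Phi^2$ yields $R=2B^2\Phi^2/\eta$.

For the finite class, put $y_i(q)=q(s_i,b_i)-q(s_i,a_i)\in[-\Delta,\Delta]$. Let $Q_i$ be the average of $\mathcal F$ with weights proportional to $\exp(\beta\sum_{j<i}y_j(q))$. By Hoeffding's lemma, the logarithm of the total weight increases in round $i$ by at most $\beta y_i(Q_i)+\beta^2\Delta^2/2$. Hence

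$$
\sum_{i\le n}\big[y_i(q)-y_i(Q_i)\big]\le\frac{\log|\mathcal F|}{\beta}+\frac{\beta\Delta^2n}{2}.
$$

The choice $\beta=2\nu/\Delta^2$ yields $R=4\Delta^2\log|\mathcal F|/\eta$. ∎

### A.2 Proof of Theorem 1

Regard the run as a sequence of events, each being an episode start, a reaching step or a holding step. After any event, define:

- $k$, the number of episodes started;
- $n$, the number of calls, of which $n^{\mathrm h}$ occurred in holding phases;
- $\Omega$, the sum of the odds $\omega$ used in all reaching steps so far;
- $\Gamma=\sum_{i\le n}[q(s_i,b_i)-q(s_i,a_i)]$.

During a reaching phase at state $S$, put $Z=\sum_L\omega^L(L+\rho V(S))$. At other times, put $Z=\sum_LL\omega^L$. The two expressions agree when $S\in\mathbb G$. Define

$$
Y=Z+\frac{\nu}{k+1}+\rho\,(R+2\nu n-\Gamma)+\frac\eta2\,(\Omega+n^{\mathrm h}).\tag{8}
$$

**Lemma 1.** Each of the four terms in (8) is nonnegative, and $Y$ is a supermartingale with $Y_0\le\eta M/2=4\nu M$.

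*Proof.* Each $a_i$ is $\nu$-greedy for $Q_i$, so (3) gives $\Gamma\le R+2\nu n$ on every path. This proves nonnegativity. Also, $Y_0=\nu+\rho R\le\eta/2+2R=\eta M/2$. The three kinds of event are now considered, using $2\rho\nu\le\eta/2$.

*Episode start.* Condition on the past and on $(\mu_k,v_k)$. By (5) and (A2), the expected increase of $Z$ is at most

$$
\sum_L\frac{\nu}{Lk(k+1)}=\frac\nu k-\frac\nu{k+1}.
$$

The second term of (8) decreases by exactly this amount.

*Reaching step.* Condition on the past, the state $s$ and the candidate action $a$. Write $g=g_q(s,a)$ and $\alpha=\omega/(1+\omega)$. Since $V\le\kappa$, update (6) gives

$$
Z'\le\sum_L\omega^L\big(L+\rho V(S')+c\big).
$$

Since $c=\rho c-\eta c\le\rho c-\eta$, it follows that

$$
Z'-Z\le\rho\omega\big(c+V(S')-V(s)\big)-\eta\omega.
$$

The baseline's action has mean gap zero, so the executed action has mean gap $(1-\alpha)g$. By (1) and the identity $\omega(1-\alpha)=\alpha$,

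$$
\mathbb E[Z'-Z]\le\rho\alpha g-\eta\omega.
$$

The expected increments of $\Gamma$ and $n$ are $\alpha g$ and $\alpha$, and $\Omega$ increases by $\omega$. The terms containing $g$ cancel. As $\alpha\le\omega$,

$$
\mathbb E[Y'-Y]\le-\eta\omega+2\rho\nu\alpha+\eta\omega/2\le0.
$$

*Holding step.* Without an exit, $Y$ is unchanged. On an exit, (2) gives $g_q(s,a)\ge1$ almost surely. The baseline sample is fresh, so the conditional expected increment of $Y$ is at most $2\rho\nu-\rho+\eta/2\le\eta-\rho<0$. ∎

*Proof of (C1).* Lemma 1 and monotone convergence give $\mathbb E[\Omega_\infty+n^{\mathrm h}_\infty]\le M$. A reaching step has call probability at most $\omega$. Therefore $\mathbb E[N]\le M$.

*Proof of (C2).* During a reaching phase, $\omega$ is positive and nondecreasing. An infinite reaching phase would give $\Omega_\infty=\infty$, which has probability zero. Each exit causes a call, so there are at most $N$ exits.

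*Proof of (C3).* Let $Y^*$ be the supremum of $Y$ over the run. The maximal inequality for nonnegative supermartingales gives $\mathbb P[Y^*>4\nu M/\delta]\le\delta$. For episode $i$, define

$$
\widehat C_i^L=\sum_{\text{reaching steps}}L\log\Big(1+\frac{c}{L+\rho\kappa(S')}\Big).
$$

Immediately after (5) in episode $j$,

$$
L\omega^L\ge\frac{\nu}{Lj(j+1)}\,e^{-\rho v_j/L}.
$$

Each later episode start $i$ multiplies $\omega^L$ by at least $L/(L+\rho v_i)\ge e^{-\rho v_i/L}$. Reaching phase $i$ multiplies it by $e^{\widehat C_i^L/L}$. Since $L\omega^L\le Y^*$ at all times, every $L$ and all $j\le k$ satisfy

$$
\sum_{i=j}^k\widehat C_i^L\le\rho\sum_{i=j}^kv_i+L\log\frac{Y^*Lj(j+1)}{\nu}.\tag{9}
$$

Choose a scale with $3H/\eta\le L<6H/\eta$. The inequality $\log(1+x)\ge x/(1+x)$ gives, for each step in the window,

$$
L\log\Big(1+\frac c{L+\rho\kappa(S')}\Big)\ge\frac{Lc}{L+3H}\ge\frac c\rho.
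$$

Substituting into (9), and using $\rho\le2$, $j(j+1)\le2j^2$ and $Y^*\le4\nu M/\delta$, proves (7). ∎

### A.3 Proof of Theorem 2

A *standalone episode* of $\pi$ starts from $\mu$ and follows $\pi$ without calls. Put $\widehat C^L=\infty$ if it never reaches $\mathbb G$. Given the past, training episodes that start from $\mu$ can be coupled with independent standalone episodes of the current policy so that they coincide until the first call.

*Proof of (C1).* Call $\pi$ *deficient* if $J^\pi(\mu)>\rho v$. With holding, also call it deficient if, started from $\mu$, it enters and later leaves $\mathbb G$ with positive probability.

Fix an integer $y\ge1$ and put $n_j=\lceil\sqrt j\rceil+1$. Let $f_j(\pi)$ be the probability that $n_j$ independent standalone episodes satisfy

$$
\sum_{i=1}^{n_j}\widehat C_i^L\le\rho vn_j+L\log\frac{yLj(j+1)}{\nu}\qquad\text{for every }L.
$$

With holding, require also that none of them exits within its first $j$ holding steps.

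For deficient $\pi$, one has $f_j(\pi)\to0$. Indeed, $\widehat C^L$ converges pathwise to the episode cost as $L\to\infty$. If $J^\pi(\mu)>\rho v$, Fatou's lemma gives an $L$ with $\mathbb E[\widehat C^L]>\rho v$. The law of large numbers then applies, because $\log j=o(n_j)$. If instead an exit has positive probability, there is $\epsilon>0$ such that $f_j(\pi)\le(1-\epsilon)^{n_j}$ for all large $j$.

Let $E_{i,y}$ be the event that $Y^*\le y$ and no call occurs from episode $i$ onward. On this event, $\pi_j=\pi_i=\pi_\infty$ for all $j\ge i$. For a rehearsal index $j\ge i$, the coupling and (9) give

$$
\mathbb P[E_{i,y},\ \pi_i\text{ deficient}]
\le\mathbb E\big[f_j(\pi_i)\,\mathbb I\{\pi_i\text{ deficient}\}\big].
$$

The right side tends to zero by dominated convergence. The countably many events $E_{i,y}$ cover a set of probability one, so $\pi_\infty$ is almost surely not deficient.

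*Proof of (C2).* Work on the event where (C1) holds for all the rehearsed states. By (4), $\pi_\infty(a\mid s)$ is continuous in $s$. Define $J_0=0$ and

$$
J_{n+1}(s)=\mathbb I\{s\notin\mathbb G\}\sum_a\pi_\infty(a\mid s)\int\big[c(s,a,s')+J_n(s')\big]\,p(ds'\mid s,a).
$$

The set $\mathbb S\setminus\mathbb G$ is open and $p$ is weakly continuous. By the portmanteau theorem and induction, each $J_n$ is lower semicontinuous. Hence so is $J^{\pi_\infty}=\sup_nJ_n$.

For $s\notin\mathbb G$, choose rehearsed states $s_n\to s$ outside $\mathbb G$. Then

$$
J^{\pi_\infty}(s)\le\liminf_nJ^{\pi_\infty}(s_n)\le\rho\kappa(s).
$$

On $\mathbb G$ the cost is zero. With holding, the one-step exit probability is lower semicontinuous and vanishes on a dense subset of $\mathbb G$. It therefore vanishes on $\mathbb G$.

*Proof of (C3).* Under the coupling, the standalone episode of $\pi_k$ can fail only if training episode $k$ contains a call or exceeds the stated cost. An exit is covered because it triggers a call. Summed over $k\le K$, the first alternative has probability at most $\mathbb E[N]\le M$. By (7) with $j=k$ and $\delta=1/K$, the second contributes at most $1$. Dividing by $K$ completes the proof. ∎

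### A.4 Proof of Theorem 3

*Step 1 (environment).* Put $\alpha=4\eta$ and fix $\theta\in\{\pm1\}^d$. The non-goal states are strings in $\{\pm1\}^i$ with $0\le i<d$. Episodes start at the empty string, and an action appends one sign. Let $w$ be the number of positions at which the current string differs from $\theta$.

A *block* ends when the $d$th sign is appended. It is *good* if it has at most $d/4$ wrong signs. A good block leads to the goal. Any other block leads to the goal with probability $1-\alpha$ and to the empty string otherwise. The baseline appends $\theta_{i+1}$.

*Step 2 (certificate).* With $\mathbf e_i$ denoting the standard basis vectors, define

$$
V=d-i+4\alpha w,\qquad\phi(s,a)=\tfrac12a\,\mathbf e_{i+1},\qquad q=\langle4\alpha\theta,\phi\rangle.
$$

Then $g_q(s,a)=4\alpha(w'-w)$, where $w'$ is the updated count. Before the last step of a block, (1) holds with equality. At the last step, $V=1+4\alpha w$ and

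$$
\mathbb E[V(S')]=\alpha d\,\mathbb I\{w'>d/4\}\le4\alpha w',
$$

so (1) holds again. The stated values of $B$, $\Phi$, $v_k$ and $\kappa$ follow directly.

*Step 3 (counting).* Draw $\theta$ uniformly. Condition on the algorithm's randomness and on $m$ independent coins of success probability $1-\alpha$, one for each block.

For each string of $\lfloor d/12\rfloor$ binary answers, simulate the algorithm with those answers to its calls. Resolve every block by its coin, and stop if further calls are requested. These simulations do not depend on $\theta$, and their first $m$ blocks comprise at most $2^{d/12}m$ strings.

Suppose that the first $m$ blocks of the true run use at most $d/12$ calls and include a good block. The first good block is then one of these strings. By Hoeffding's inequality, a fixed string is good with probability at most $e^{-d/8}$. This event therefore has probability at most

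$$
2^{d/12}me^{-d/8}\le me^{-d/15}.
$$

If there is no good block, the number of completed episodes equals the number of successful coins. That number reaches $(1-3\eta)m$ with probability at most $e^{-2\eta^2m}$, and it is zero when $\eta=1/4$. The bounds hold on average over $\theta$, so each holds for some $\theta$. ∎

### A.5 Proof of Theorem 4

*Proof of (C1).* The following theorem of [22] is used. If $\mathcal H\subseteq[-1,1]^{\mathbb X}$ has finite sequential fat-shattering dimension at every scale, then its minimax expected regret over $T$ rounds of online prediction with absolute loss is $o(T)$. Predictions and labels lie in $[-1,1]$.

Replacing predictions by their means makes such a predictor deterministic, by convexity of the loss. Given $\nu'>0$, restart it every $T$ rounds for a sufficiently large $T$. Its regret after any $n$ rounds is then at most $2T+\nu'n$. For labels $y_t=\pm1$, the regret against $f$ equals $\sum_ty_t(f(x_t)-\hat y_t)$.

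Fix an action $a_0$. For each $a\ne a_0$, run such a predictor $\hat y_a$ for the class $\{(q(\cdot,a)-q(\cdot,a_0))/2:q\in\mathcal F\}$. Set

$$
Q(x,a)=2\Lambda\hat y_a(x),\qquad Q(x,a_0)=0.
$$

On an example $(x,a,b)$ with $a\ne b$, give label $+1$ to predictor $b$ and label $-1$ to predictor $a$, omitting $a_0$. Each example updates at most two predictors. Summing their regrets with $\nu'=\nu/(4\Lambda)$ proves (3) with $R=4\Lambda|\mathbb A|T$.

*Proof of (C2).* Suppose that the functions $f_q=q(\cdot,a)-q(\cdot,a')$ $\zeta$-shatter arbitrarily deep trees. Put $\epsilon=\zeta/256$ and $\Lambda=128/\zeta$.

**Lemma 2.** For every $I\ge3$, there are points $x_1,\dots,x_I$, critics $\bar q_1,\dots,\bar q_I\in\mathcal F$ and a vector $z\in\mathbb R^{\mathbb A}$ with $\max z-\min z\ge\zeta/8$, such that

$$
\big\|\bar q_\theta(x_j,\cdot)-\operatorname{sign}(j-\theta)\,z\big\|_\infty\le\epsilon
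\qquad(1<j<I,\ j\ne\theta).\tag{10}
$$

*Proof.* A two-coloured complete binary tree of depth $D_1+D_2-1$ contains an embedded complete subtree of depth $D_1$ in the first colour or depth $D_2$ in the second. An embedding here preserves descent through left and right children. This follows by induction: if the root has the first colour, apply the claim for $(D_1-1,D_2)$ below both children. Embedded subtrees of shattered trees are shattered.

Start with $\mathcal F$ and a sufficiently deep shattered tree. At stage $i$, choose any $q_i$ in the current class, and colour each node $u$ according to whether $f_{q_i}(x_u)>\tau_u$. Pass to a monochromatic subtree of at least half the depth, and denote its root label by $(x_i,\tau_i)$.

- If the colour is "$>$", keep the negative branch and the critics with $f_q(x_i)\le\tau_i-\zeta$.
- Otherwise, keep the positive branch and the critics with $f_q(x_i)\ge\tau_i+\zeta$.

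The retained class shatters the retained branch, so arbitrarily many stages are possible. All levels lie in $[-2,2]$. Pass to a long subsequence whose levels differ by at most $\zeta/2$. In either colour, the construction gives

$$
|f_{q_i}(x_j)-f_{q_j}(x_i)|\ge\zeta/2\qquad(i<j).
$$

Partition $[-1,1]^{\mathbb A}$ into finitely many cubes of side at most $\epsilon$. Colour each pair $i<j$ by the cubes containing $q_i(x_j,\cdot)$ and $q_j(x_i,\cdot)$. Ramsey's theorem gives a homogeneous subsequence, which is relabelled $1,\dots,I$.

Put $z^+=q_1(x_2,\cdot)$ and $z^-=q_2(x_1,\cdot)$. Then $q_i(x_j,\cdot)$ is within $\epsilon$ of $z^+$ for $i<j$, and within $\epsilon$ of $z^-$ for $i>j$. Define

$$
z=\frac{z^+-z^-}{4},\qquad\bar q_\theta=\frac{2q_\theta-q_1-q_I}{4}.
$$

Convexity and symmetry give $\bar q_\theta\in\mathcal F$. Moreover, $|z(a)-z(a')|\ge\zeta/8$, and (10) follows by substitution. ∎

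*Step 1 (environment).* Put $\ell=\lfloor me^{d/15-2}\rfloor$, $D=(\ell+1)d$ and $I=2^{D+1}-1$, and apply Lemma 2. Arrange $1,\dots,I$ as a complete binary search tree, with even internal nodes and odd leaves.

The environment is indexed by a leaf $\theta$. At an internal node $j$, the observation is $x_j$ and the correct sign is $\sigma=\operatorname{sign}(j-\theta)$. Regardless of the action, the process moves to the left child if $\sigma=+1$ and to the right child otherwise. For uniform $\theta$, the signs along the path from the root are independent and fair.

An action $b$ *guesses* $+1$ if $z(b)\ge(\max z+\min z)/2$, and $-1$ otherwise. The baseline maximizes $\sigma z$ with fixed tie-breaking, so it uses only two actions.

Divide the depths into blocks of length $d$. The state records the node and the number $w$ of wrong guesses in the current block. A block with at most $d/4$ wrong guesses ends in a goal state, and the next episode starts at the node reached, with $w=0$. After any other block, the same episode continues with $w=0$. The last block always ends in a goal state, after which play restarts at the root.

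*Step 2 (certificate).* At position $i\in\{0,\dots,d-1\}$ of a block, put $V=2(d-i)+8w\le8d$. This function does not depend on $\theta$. Writing $w'$ for the count after the current guess,

$$
1+V(S')-V(s)\le-1+8(w'-w).
$$

Inside a block this is an equality. At the end of a block it follows from $V(S')\le2d\,\mathbb I\{w'>d/4\}\le8w'$.

By (10), the gap under $\bar q_\theta$ is always at least $-2\epsilon$. For a wrong guess, it is at least $\zeta/16-2\epsilon$. Since $2\epsilon\Lambda=1$ and $\Lambda\zeta/16=8$, the pair $(V,\Lambda\bar q_\theta)$ satisfies (1).

*Step 3 (counting).* Draw $\theta$ uniformly. Fix the algorithm's randomness and a string of $\lfloor md/12\rfloor$ binary answers. Run the algorithm with those answers to its calls, and with a fixed answer to any later call.

In this run, each guess depends only on earlier signs. The errors are therefore independent and fair. Each of the first $\ell$ blocks ends in a goal state with probability at most $e^{-d/8}$, independently of the others.

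Suppose that the true run completes $m$ episodes within both limits in (C2). It then completes them within $\ell$ blocks, and agrees up to that time with one of the simulated runs. The probability of this event is at most

$$
2^{md/12}\binom{\ell}{m}e^{-md/8}
\le\Big(\frac{e\ell}{m}\,e^{-d/15}\Big)^m\le e^{-m}.
$$

The same bound holds for at least one $\theta$. ∎
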